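# A Short Regret Analysis for Heterogeneous Multi-Agent Task-Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Srivastava and Gupta bounded the regret of a planner who assigns recurring tasks to a team when rewards, execution times and resource consumption have unknown distributions. We give a short, self-contained proof of their regret theorem. The proof uses one clock, the number of rounds an agent has spent on a task. In this clock the confidence widths satisfy a deterministic bound. One application of the Cauchy–Schwarz inequality then gives both the gap-dependent and the gap-free upper bound, for exact and approximate oracles alike. We also prove the lower bound directly, except in a single-agent regime where it is false in general.

## I. Introduction

In sequential task assignment, a planner distributes recurring tasks among agents and learns from the outcomes which agent suits which task. A task occupies its agent for a random time and consumes part of the agent's capacity. It earns nothing if it is started while the team is overloaded.

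Wei, Srivastava and Gupta [1] formulated this problem, and their main result [1, Theorem 2] bounds the regret of a phased upper-confidence algorithm. The algorithm extends that of Ito et al. [2], who treat random execution times under a known constraint, with a feasibility test in the spirit of [3]. The analysis in [1] has nine lemmas and draws on eight results of [2]. It counts completed executions, and so needs a renewal estimate to convert counts into time. It then sums the confidence widths by the two-sequence argument that goes back to Kveton et al. [4].

Shorter ways of summing widths are known when there are no execution times. Wang and Chen [5] use reverse amortization for semi-bandits. Jaksch, Ortner and Auer [6] obtain logarithmic regret in Markov decision processes from a square-root bound restricted to the bad rounds. We borrow the latter idea.

Our contribution is to make that idea apply here by measuring everything in rounds. This simplifies the analysis in three places. First, rewards are spread over the rounds in which they are earned, which removes the renewal estimate. Second, the empirical mean duration times the number of completions is exactly the time spent on those completions. This bounds the widths in terms of time, with no reference to the true variance. Third, one inequality gives both upper bounds, which removes the two sequences and the separate gap-free argument.

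The upper bound in Proposition 1 and the geometric count of phases are ideas of [2], reproved here. Theorem 2(a) adapts the lower bound of [2], using the averaging method of Auer et al. [7]. The outside results we use are Hoeffding's inequality, the empirical Bernstein inequality, Pinsker's inequality and the chain rule for relative entropy.

Section II gives the model, Section III the algorithm and Section IV the results. The proofs are in the appendices.

*Notation:* There are $N$ tasks, $M$ agents and $n=NM$ task–agent pairs $e=(i,m)$. An assignment is a set $a$ of pairs, and $a^m$ is the part of $a$ that involves agent $m$. For an array $h$, we write $h(a)=\sum_{e\in a}h_e$. Constants hidden by $\mathcal O(\cdot)$ are absolute.

## II. Problem Formulation

An execution of pair $e$ has a reward $r\in[0,1]$ and a duration $c\in\{C_l,\dots,C_u\}$, where $C_l\ge1$. Their means are $\bar r_e$ and $\bar c_e$. An execution started in round $t$ runs in rounds $t,\dots,t+c-1$, after which the planner sees $(r,c)$. In each round in which $e$ runs, the planner also sees a resource sample in $[0,1]$ with mean $\bar f_e$. All executions and resource samples are independent, with distributions that depend only on the pair. Agent $m$ has capacity $L_m\ge0$.

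**Definition 1 (Feasible Task Assignment).** An assignment $a$ is *possible* if no task occurs in it twice. It is *feasible* if, in addition, $\bar f(a^m)\le L_m$ for every $m$.

Denote these two families by $\mathcal A^0$ and $\mathcal A$. Put $\mathcal A^c=\mathcal A^0\setminus\mathcal A$ and $\bar L=\max_{a\in\mathcal A}|a|$.

In round $t\le T$, let $b(t)$ be the set of pairs still running. The planner starts further pairs so that the resulting running set $x(t)$ is possible. An execution started in round $t$ is *credited* if $x(t)\in\mathcal A$. The objective $E_T$ is the expected total reward of the credited executions. As in [1], outcomes are observed whether or not they are credited.

### A. Known Distributions

Let $OPT$ be the largest $E_T$ attainable by a planner who knows the distributions and keeps $x(t)$ feasible. Put $q_e=\bar r_e/\bar c_e$, fix $a^*\in\arg\max_{a\in\mathcal A}q(a)$, and write $q^*=q(a^*)\le\bar L/C_l$. Let $y(t)$ be the set of pairs with a credited execution running in round $t$.

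**Proposition 1.** *Under any policy, $y(t)\in\mathcal A$ for all $t$, and*
$$E_T=\mathbb E\sum_{t=1}^{T+C_u}q(y(t)).$$
*Consequently, $Tq^*\le OPT\le(T+C_u)q^*$.*

### B. Unknown Distributions

For $\alpha\ge0$, the regret of a learning algorithm is
$$R_T^\alpha=\frac{OPT}{1+\alpha}-E_T .$$
The case $\alpha>0$ is meant for an algorithm whose optimization oracle is only $(1+\alpha)$-approximate.

## III. Task-Assignment Algorithm

We recall the algorithm of [1]. At the beginning of round $t$, let $T_e$ be the number of completed executions of $e$. Let $\hat r_e$ and $\hat c_e$ be their mean reward and mean duration. Let $V_e$ be the empirical variance of their durations, normalized by $T_e$.

The *clock* $\tau_e=\tau_e(t)$ is the number of earlier rounds in which $e$ ran; it is called $T^f_{im}$ in [1]. Let $\hat f_e$ be the mean of the resource samples from those rounds. The confidence radii are
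$$d^r_e=\sqrt{\frac{1.5\ln t}{T_e}},\qquad d^c_e=\sqrt{\frac{3V_e\ln t}{T_e}}+\frac{9(C_u-C_l)\ln t}{T_e},\qquad d^f_e=\sqrt{\frac{1.5\ln t}{\tau_e}} .$$

**Algorithm 1.** Execute every pair $B=\lceil 90(C_u/C_l)\ln T\rceil$ times. These executions are finished by a round $t_1\le nBC_u+1$. Then, for phases $s=1,2,\dots$ until round $T$, do the following.

1. At round $t_s$, compute
$$\hat q_e=\frac{\min\{1,\hat r_e+d^r_e\}}{\max\{C_l,\hat c_e-d^c_e\}},\qquad \mathcal A_s^\dagger=\Big\{a\in\mathcal A^0:\ \hat f(a^m)\le L_m+\bar L\max_{e\in a^m}d^f_e\ \text{ for all } m\Big\}.$$
2. Obtain from the oracle an $a_s\in\mathcal A_s^\dagger$ with $(1+\alpha)\hat q(a_s)\ge\max_{a\in\mathcal A_s^\dagger}\hat q(a)$.
3. Set $l_s=C_l\min_{e\in a_s}T_e+2C_u$ and $t_{s+1}=t_s+l_s$.
4. In each round $t\in[t_s,t_{s+1})$, start $a_s\setminus b(t)$ if $b(t)\subseteq a_s$. Otherwise start nothing.

**Remark 1 (Conventions).** The maximum in Step 1 and the minimum in Step 3 are $0$ over an empty set. Thus $\emptyset\in\mathcal A_s^\dagger$, and the fallback step of [1] for an empty $\mathcal A_s^\dagger$ is never used.

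In [1], the minimum in Step 3 is printed over the whole index set $I_{\mathcal A}$. We read it as a minimum over the chosen assignment, which the phase count in [1, Lemma 2] requires. Otherwise, one pair that is never chosen would keep the phases from growing.

## IV. Theoretical Results

Throughout the analysis of Algorithm 1, assume $T\ge2$ and $T>nBC_u$. We also assume $\bar L\ge1$, since otherwise the regret is zero. Unless another round is indicated, statistics in phase $s$ are evaluated at $t_s$.

For $a\in\mathcal A$, the sub-optimality gap is $\Delta_a^\alpha=q^*/(1+\alpha)-q(a)$. As in [1], $\underline\Delta^\alpha$ is the least positive gap among the nonempty feasible $a$ if $\alpha>0$, and among the feasible $a\not\subseteq a^*$ if $\alpha=0$. It is $\infty$ if there is no such gap. For $a\in\mathcal A^c$, the violation gap is
$$\delta_a=\max_m\big(\bar f(a^m)-L_m\big)>0,$$
which is written $\max_m\Delta^L_{am}$ in [1].

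A round $t$ of phase $s$ is *settled* if $t\ge t_s+C_u$. A phase is *accurate* if, for every $e$,
$$|\hat r_e-\bar r_e|\le d^r_e,\qquad|\hat c_e-\bar c_e|\le d^c_e,\qquad|\hat f_e-\bar f_e|\le d^f_e .$$

**Lemma 1.** *Let $t$ be a round of phase $s$.*

1. *If $t$ is settled, then $x(t)=a_s$. If moreover $a_s\in\mathcal A$, then $y(t)=a_s$.*
2. *We have $t\le3t_s$, and $\tau_e(t)\le3\tau_e(t_s)$ for $e\in a_s$.*

*Furthermore, at most $1+2n(C_u/C_l)\ln T$ phases have $a_s\ne\emptyset$.*

**Lemma 2.** *The expected number of rounds in inaccurate phases is $\mathcal O(n)$.*

**Lemma 3.** *In an accurate phase, $\mathcal A\subseteq\mathcal A_s^\dagger$ and $q_e\le\hat q_e$ for all $e$. For every round $t$ of the phase and every $e\in a_s$,*
$$\hat q_e-q_e\le\frac{w}{\sqrt{\tau_e(t)}},\qquad\text{where } w=\frac{30\sqrt{C_u\ln T}}{C_l}.$$

**Lemma 4.** *At most $41\bar L^2\ln T\sum_{a\in\mathcal A^c}\delta_a^{-2}$ settled rounds belong to accurate phases with $a_s\notin\mathcal A$.*

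These lemmas give the upper bounds.

**Theorem 1.** *For every $\alpha\ge0$, Algorithm 1 satisfies*
$$R_T^\alpha\le\mathcal O\Bigg(\min\bigg\{\frac{C_uNM\bar L\ln T}{C_l^2\,\underline\Delta^\alpha},\ \frac{\sqrt{C_uNM\bar LT\ln T}}{C_l}\bigg\}+\frac{C_u^2}{C_l^2}NM\bar L\ln T+\sum_{a\in\mathcal A^c}\frac{\bar L^3\ln T}{C_l\,\delta_a^2}\Bigg).$$

The two entries of the minimum give the gap-dependent and the gap-free bound of [1, Theorem 2].

*Proof Sketch:* Few rounds are unsettled, inaccurate or overloaded, and each costs at most $\bar L/C_l$. Among the other rounds, let $Z$ be the set of those with a positive gap, and let $D$ be the sum of these gaps. Lemma 3 and Cauchy–Schwarz give $D\le2w\sqrt{n\bar L|Z|}$. It remains to substitute $|Z|\le T$ or $|Z|\le D/\underline\Delta^\alpha$. Appendix B has the details.

The lower bound in [1] can be read as prescribing either the capacities or $\bar L$. We treat both readings.

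**Theorem 2.** *Fix $N,M,T,C_l,C_u$ and any learning algorithm.*

*(a) Fix any capacities if $M\ge2$, or a capacity $0<L_1\le\lfloor N/2\rfloor$ if $M=1$. If $T\ge10^6C_u$, some instance with these capacities has $\bar L\ge\lfloor N/2\rfloor$ and*
$$R_T^0\ge\frac{1}{1200\,C_l}\min\Big\{\sqrt{C_uNM\bar LT},\ \bar LT\Big\}.$$

*(b) Fix $K\in\{1,\dots,N\}$ with $(M,K)\ne(1,N)$. For every $T$, some instance with zero capacities has $\bar L=K$ and*
$$R_T^0\ge\frac{\bar LT}{4C_l}.$$

Part (b) implies the bound in (a), and it covers the case $M=1$, $L_1=0$, $N\ge2$. It also shows that the violation gaps cannot be removed from Theorem 1.

**Remark 2 (The excluded cases).** The lower bound in [1] is stated without the restrictions on $M=1$, but it is false in that generality. If $M=1$ and $\bar L=N$, which is forced when $L_1\ge N$, then running every task has zero regret.

Nor does the bound hold uniformly for $\lfloor N/2\rfloor<L_1<N$. Take $L_1=N-1$ and $T=NC_u$. By Proposition 1, always running tasks $1,\dots,N-1$ has regret at most $(T+NC_u)/C_l=2NC_u/C_l$. The claimed lower bound has order $N^{3/2}C_u/C_l$.

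## V. Conclusion

When time on task replaces the number of completions, random execution times enter the regret analysis only through a deterministic bound on the widths and a count of phases. The rest is a semi-bandit argument of a few lines. A natural next question is the optimal dependence on the violation gaps.

## Appendix A. Proofs for Proposition 1 and Lemmas 1–4

**Proof of Proposition 1.** Whether an execution of $e$ is started and credited is determined before its $(r,c)$ is drawn, and $\mathbb E r=q_e\mathbb E c$. So $E_T$ is unchanged if the execution pays $q_e$ in each of its $c$ rounds instead of $r$. This is the stated identity.

If $y(t)\neq\emptyset$, let $t'$ be the latest starting round of its executions. Then $y(t)\subseteq x(t')\in\mathcal A$, so $y(t)$ is feasible. Hence $OPT\le(T+C_u)q^*$. Keeping $a^*$ running gives $OPT\ge Tq^*$. ∎

**Proof of Lemma 1.** By a settled round, all executions from earlier phases have ended, so Step 4 gives $x(t)=a_s$. Every execution started in phase $s$ is started while the running set is $a_s$, so it is credited if $a_s\in\mathcal A$. This proves item 1.

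The completed executions of $e$ occupied exactly $\hat c_eT_e$ rounds, and at most one execution of $e$ is unfinished. Thus, at $t_s$,
$$90C_u\ln T\le C_lT_e\le\hat c_eT_e\le\tau_e\le\hat c_eT_e+C_u. \tag{1}$$
In particular, $2C_u\le\tau_e\le t_s$. Hence $l_s\le2\tau_e$ for $e\in a_s$, and $l_s\le2t_s$ in every phase. This proves item 2.

Finally, let $e$ attain the minimum in Step 3. By (1), $\tau_e\le C_u(T_e+1)$. If the phase is not the last, $e$ runs in its $l_s-C_u\ge C_l(T_e+1)$ settled rounds. So the phase multiplies the clock of $e$ by at least $1+C_l/C_u$. The $n$ clocks stay in $[1,T]$, and $\ln(1+C_l/C_u)\ge C_l/(2C_u)$. The count of phases follows. ∎

**Proof of Lemma 2.** Take i.i.d. samples with mean $\mu$ in an interval of length $\beta$. Let $\hat\mu_k$ and $\hat V_k$ be the empirical mean and variance of the first $k$, and let $\xi>0$. We use two published bounds.

- By [8], $|\hat\mu_k-\mu|\le\beta\sqrt{\xi/(2k)}$ except with probability $2e^{-\xi}$.
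- By [9, Theorem 1], for $t\ge2$ and $\gamma\in(1,3]$, we have $|\hat\mu_k-\mu|\le\sqrt{2\hat V_k\xi/k}+3\beta\xi/k$ simultaneously for all $k\le t$, except with probability $3\lceil\ln t/\ln\gamma\rceil e^{-\xi/\gamma}$.

Draw the sample sequences of each pair in advance. Fix a round $t>3$ (no phase starts earlier) and put $u=\ln(t/3)$. If $t$ lies in phase $s$, then $\ln t_s\ge u$ by Lemma 1. So if that phase is inaccurate, then for some pair and some $k\le t$, the first $k$ samples violate an accuracy condition with $u$ in place of $\ln t_s$.

Apply the first bound with $\xi=3u$ to the rewards and resources, for each $k\le t$. Apply the second with $\xi=1.5u$ and $\gamma=5/4$ to the durations. The probability of a violation is at most
$$n\Big(4te^{-3u}+3\Big\lceil\frac{\ln t}{\ln(5/4)}\Big\rceil e^{-6u/5}\Big)=\mathcal O\big(n\,t^{-6/5}\ln t\big).$$
Summing over $t$ gives $\mathcal O(n)$. ∎

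**Proof of Lemma 3.** A feasible $a$ has at most $\bar L$ pairs, so $\hat f(a^m)\le L_m+\bar L\max_{e\in a^m}d^f_e$. Thus $a\in\mathcal A_s^\dagger$.

Now drop the subscript $e$ from the means and radii, and let $\hat q=r^+/c^-$ be the fraction in Step 1. Accuracy gives $\bar r\le r^+\le\bar r+2d^r$ and $\max\{C_l,\bar c-2d^c\}\le c^-\le\bar c$. Therefore
$$0\le\hat q-q=\frac{r^+-\bar r}{c^-}+\frac{\bar r(\bar c-c^-)}{\bar c\,c^-}\le\frac{2}{C_l}\Big(d^r+\frac{d^c}{\bar c}\Big).$$
Put $\rho=\sqrt{C_u\ln T/(\hat cT_e)}$. By (1), $\rho\le1/9$. Durations are at most $C_u$, so $\hat c\le C_u$ and $V_e\le C_u\hat c$. Hence
$$d^r\le\sqrt{1.5}\,\rho,\qquad d^c\le(\sqrt3\,\rho+9\rho^2)\hat c\le3\rho\hat c\le\hat c/3 .$$
It follows that $\bar c\ge2\hat c/3$ and $\hat q-q\le12\rho/C_l$. For $e\in a_s$, Lemma 1 and (1) give $\tau_e(t)\le6\hat cT_e$. Since $12\sqrt6<30$, the claim follows. ∎

**Proof of Lemma 4.** Let $t$ be such a round, and let $a_s$ overload agent $m$. Let $e\in a_s^m$ have the smallest clock at $t_s$, so that $d^f_e$ is the largest resource radius in $a_s^m$.

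Starting with $e$, take pairs of $a_s^m$ one at a time until their true load exceeds $L_m$. The resulting set $a$ lies in $\mathcal A^c$. It is feasible without its last pair, so $|a|\le\bar L+1$. Accuracy and $a_s\in\mathcal A_s^\dagger$ give
$$\delta_a=\bar f(a)-L_m\le\hat f(a_s^m)+|a|\,d^f_e-L_m\le(2\bar L+1)d^f_e\le3\bar L\,d^f_e .$$
Hence $\tau_e(t)\le3\tau_e(t_s)\le41\bar L^2\ln T/\delta_a^2$.

Charge round $t$ to $a$. All pairs of $a$ run in every round charged to $a$, so in the $k$-th such round all their clocks are at least $k$. Thus $a$ is charged at most $41\bar L^2\ln T/\delta_a^2$ times. ∎

## Appendix B. Proof for Theorem 1

In an accurate phase, $\mathcal A\subseteq\mathcal A_s^\dagger$ and every $\hat q_e$ is positive. Hence $a_s\ne\emptyset$, and if $\alpha=0$, then $a_s$ is not a proper subset of $a^*$. So a feasible $a_s$ with a positive gap has gap at least $\underline\Delta^\alpha$.

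Call a round *regular* if it is a settled round of an accurate phase with $a_s\in\mathcal A$. Let $I$ be the number of other rounds in $[1,T]$. Each of them lies in the initialization, in an inaccurate phase, or among the first $C_u$ rounds of a phase with $a_s\neq\emptyset$, or else it is counted in Lemma 4. By Lemmas 1, 2 and 4,
$$\mathbb E I=\mathcal O\Big(\frac{C_u^2}{C_l}\,n\ln T+\bar L^2\ln T\sum_{a\in\mathcal A^c}\delta_a^{-2}\Big). \tag{2}$$

Let $Z$ be the set of regular rounds in which $a_s$ has a positive gap, and let $D$ be the sum of these gaps over $Z$. In regular rounds $y(t)=a_s$, so Proposition 1 gives
$$R_T^\alpha\le\frac{\bar L}{C_l}\,(C_u+\mathbb E I)+\mathbb E D. \tag{3}$$

For $t\in Z$, Lemma 3 and the oracle guarantee give
$$\Delta^\alpha_{a_s}\le\frac{\hat q(a^*)}{1+\alpha}-q(a_s)\le\hat q(a_s)-q(a_s)\le\sum_{e\in a_s}\frac{w}{\sqrt{\tau_e(t)}} .$$
Let $k_e$ be the number of rounds of $Z$ in which $e$ runs. The values of $\tau_e(t)$ in these rounds are distinct positive integers. Also $\sum_ek_e\le\bar L|Z|$, because the assignments are feasible. By Cauchy–Schwarz,
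$$D\le w\sum_e\sum_{j=1}^{k_e}\frac1{\sqrt j}\le2w\sum_e\sqrt{k_e}\le2w\sqrt{n\bar L|Z|}.$$
Since $|Z|\le T$ and $|Z|\le D/\underline\Delta^\alpha$,
$$D\le\min\Big\{\frac{4w^2n\bar L}{\underline\Delta^\alpha},\ 2w\sqrt{n\bar LT}\Big\}.$$
Substituting this and (2) into (3) proves the theorem. ∎

## Appendix C. Proof for Theorem 2

In both parts we draw the instance at random and bound the average regret from below.

**Proof of (a).** We form $G$ disjoint groups of $J$ pairs each.

- If $M\ge2$, all resource samples are $0$. A group consists of the pairs of one task, so $G=N$ and $J=M$.
- If $M=1$, put $G=\lfloor N/2\rfloor$ and $J=2$. All resource samples are $L_1/G$, and the tasks are grouped in twos, with at most one left over.

In both cases $\bar L=G$ and $NM\le2GJ$, and any choice of one pair per group is feasible. At most $2\lceil T/C_l\rceil\le4T/C_l$ executions start in each group.

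A pair of *type* $z$ has reward $0$ with probability $z$, and reward $1$ otherwise. Independently, it has duration $C_u$ with probability $z$, and $C_l$ otherwise. Its rate is $\phi(z)=(1-z)/(C_l+z(C_u-C_l))$. Put
$$p=\frac{C_l}{2C_u},\qquad H=\min\{T,\sqrt{JC_uT}\},\qquad\epsilon=\frac{H}{24T}.$$
Independently in each group $i$, give one uniformly random pair $\theta_i$ type $(1-\epsilon)p$. All other pairs have type $p$. On $[0,p]$,
$$-\phi'(z)=\frac{C_u}{(C_l+z(C_u-C_l))^2}\ge\frac{4C_u}{9C_l^2}.$$
So the rate of $\theta_i$ exceeds $\phi(p)$ by some $g\ge2\epsilon/(9C_l)$.

Let $U_e$ be the fraction of rounds in $[1,T]$ with $e\in y(t)$. Since $|y(t)|\le G$, we have $\sum_eU_e\le G$. Averaging over $\theta$, Proposition 1 gives
$$\text{average regret}\ \ge\ gT\Big(G-\sum_i\mathbb E\,U_{\theta_i}\Big)-\frac{GC_u}{C_l}. \tag{4}$$

Fix a group $i$ and condition on the choices in the other groups. Consider the record of all decisions and of the draws of all started executions. It determines every $U_e$, because $\mathcal A$ does not depend on $\theta$. Let $P_e$ be its law when $\theta_i=e$, and let $P_0$ be its law when the whole group has type $p$.

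For Bernoulli laws, $\mathrm{KL}(z\,\|\,z')\le(z-z')^2/(z'(1-z'))$. So one execution of $e$, which involves two Bernoulli draws, contributes at most $8\epsilon^2p$ to $\mathrm{KL}(P_0\|P_e)$. With sums taken over the group, the chain rule gives
$$\sum_e\mathrm{KL}(P_0\|P_e)\le8\epsilon^2p\cdot\frac{4T}{C_l}=\frac{16\epsilon^2T}{C_u}.$$
Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and concavity then give
$$\frac1J\sum_e\mathrm{TV}(P_0,P_e)\le\sqrt{\frac{8\epsilon^2T}{JC_u}}\le\frac18 .$$
Let $\bar U_i\in[0,1]$ be the average of $U_e$ over the group. Changing measure twice,
$$\frac1J\sum_e\mathbb E_{P_e}U_e\le\mathbb E_{P_0}\bar U_i+\frac18\le\frac1J\sum_e\mathbb E_{P_e}\bar U_i+\frac14 .$$
Thus $\mathbb E U_{\theta_i}\le\mathbb E\bar U_i+1/4$, and so $\sum_i\mathbb EU_{\theta_i}\le G/J+G/4\le3G/4$. Since $H\ge1000C_u$, the right side of (4) is at least
$$\frac{G}{C_l}\Big(\frac{H}{432}-C_u\Big)\ge\frac{GH}{800\,C_l}.$$
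Finally, $\sqrt2\,GH\ge\min\{\sqrt{C_uNM\bar LT},\bar LT\}$. ∎

**Proof of (b).** Let all capacities be $0$, all rewards $1$ and all durations $C_l$. Draw a hidden assignment $a^\circ$ of size $K$ as follows.

- If $K<N$, it gives agent 1 the tasks $1,\dots,K+1$, except for one chosen uniformly at random.
- If $K=N$, it gives all tasks to agent 1 or all tasks to agent 2, with equal probability.

Resource samples are $0$ on $a^\circ$ and Bernoulli with mean $1/(4nT)$ elsewhere. The feasible assignments are exactly the subsets of $a^\circ$, so $\bar L=K$. Split the horizon into $W=\lceil T/C_l\rceil$ windows of at most $C_l$ consecutive rounds. Keeping $a^\circ$ running shows that $OPT\ge KW$.

The executions started in one window all run until its end, so they involve distinct tasks. List them in order of starting time. The $j$-th is credited only if the first $j$ all lie in $a^\circ$. In particular, at most $K$ are credited.

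Suppose first that the algorithm is shown only zero resource samples. Its decisions are then independent of $a^\circ$. If $K<N$, the $j$-th execution is credited with probability at most $\max\{0,1-j/(K+1)\}$. If $K=N$, this probability is at most $1/2$. In both cases, summing over $j$ bounds the expected reward of a window by $K/2$.

The true run differs from this one only if some resource sample is nonzero, which has probability at most $1/4$. So the average of $E_T$ is at most $KW/2+KW/4$, and the average regret is at least $KW/4\ge KT/(4C_l)$. ∎
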